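# Finding Small Witnesses for Multi-objective ω-regular Queries in Markov Chains in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A witnessing subsystem explains a lower bound on a probability by a set of states that meets the bound on its own. Finding a witness with the least number $\mathrm{opt}$ of states is NP-hard. We ask whether a witness of size *polynomial in* $\mathrm{opt}$ can be found efficiently, and show that this is possible for finite Markov chains. For lower-bounded queries whose properties are given by unambiguous Büchi automata with $m$ states in total, a deterministic polynomial-time algorithm returns a witness with $O(m^6\,\mathrm{opt}^7)$ states. No threshold is relaxed, and the bound is independent of the size, the graph and the transition probabilities of the chain. On chains with $n$ states this gives the approximation ratio $O((mn)^{6/7})$. To our knowledge, no sublinear ratio was known even for reachability in acyclic chains. The dependence on $m$ cannot be removed unless $\mathsf{FPT}=\mathsf{W}[1]$. Under the Strongish Planted Clique Hypothesis, the exponent of $\mathrm{opt}$ cannot be lowered below $2$.

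## 1 Introduction

A probabilistic model checker decides whether a stochastic system meets given probability bounds. Its verdict does not say which part of the system is responsible. *Witnessing subsystems* [7,16] provide this information: they are sets of states that still meet the bounds when all runs leaving them are discarded. A witness is informative only if it is small.

Baier, Chau, Drobitko, Jantsch and Klüppelholz [2] compute minimal witnesses for multi-objective ω-regular queries with mixed-integer linear programs (MILPs). For discrete-time Markov chains (DTMCs), they use *unambiguous Büchi automata* (UBAs) and form a separate product for each objective. Their MILP therefore has size polynomial in the chain and the automata. Solving it is NP-hard, however, and we know of no fast heuristic that guarantees a small output. This suggests a weaker request:

> *If a query has a small witness, can we find a small witness in polynomial time?*

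We require the output to have size polynomial in the size of a minimal witness and of the automata, however large the chain is.

There are three obstacles. The probability of a small witness can be spread over exponentially many simple paths, and it can be a negligible part of the probability in the whole chain. Cycles can make the relevant runs exponentially long. Finally, the threshold may leave no slack, so that no probability may be lost. We overcome all three and answer the question affirmatively for finite DTMCs.

The results are theoretical, and we have not implemented the algorithm. All proofs omitted from the main text are in the appendix.

**Contributions.**

- For every nonnegative matrix, we compute a small set of vertices whose walks of a given length between two given endpoints weigh at least half as much as those of any $k$ vertices (Section 4). This is the main step.
- We show that cycles of a DTMC can be compressed using neighbourhoods of size $O(k)$ that work for all sets of $k$ states simultaneously (Section 5).
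- For DTMCs and lower-bounded queries given by UBAs with $m$ states in total, we find a witness with $O(m^6\,\mathrm{opt}^7)$ states in polynomial time. One ordering of the states serves all thresholds (Sections 3 and 6).
- From known hardness results, we derive conditional lower bounds on the dependence on $\mathrm{opt}$ and on $m$ (Section 7).

**Related work.** *Minimal witnesses* are computed by MILPs in [2,7,16]. Funke, Jantsch and Baier [7] prove NP-completeness for reachability in acyclic DTMCs and give a polynomial-time algorithm for trees. Hardness persists at bounded tree width [11]. For Markov decision processes and a richer logic, hardness of minimal counterexamples is due to Chadha and Viswanathan [5].

*Heuristics* assemble witnesses from probable paths [8,9] or solve sequences of linear programs [7,10]. We are not aware of a nontrivial bound on their output size in terms of the optimum.

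*Dense subgraph problems* are the closest combinatorial relatives. Smallest $\ell$-Edge Subgraph asks for a smallest vertex set inducing at least $\ell$ edges. Up to a constant factor, it is a witness problem for chains with two inner layers. It has an $O(n^{3-2\sqrt2+\varepsilon})$-approximation [6]. Choosing $\ell$ arbitrary edges gives $O(\mathrm{opt}^2)$ vertices, and Manurangsi, Rubinstein and Schramm [14] show conditionally that the resulting ratio $O(\sqrt\ell)$ is optimal. With unboundedly many layers, the analogous choice of paths can be exponential in $\mathrm{opt}$ (Example 1).

*Techniques* from several sources enter our proofs. The bounded lists of Section 4 combine the eviction idea of Misra and Gries [15] with greedy peeling [1]. The credits of Section 5 are in the spirit of primal-dual covering [4] and the divisible sandpile [13]. Section 6 applies Doob's transform to the product of a DTMC and a UBA from [3].

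## 2 Preliminaries

**Markov chain.** A *DTMC* $\mathcal C=(S,\bar s,\mathbf P)$ has a finite set of states $S$, an initial state $\bar s$ and a sub-stochastic matrix $\mathbf P$. The matrix is given explicitly, with rational entries in binary. A run stops in $s$ with probability $1-\sum_{s'}\mathbf P(s,s')$. We write $\Pr_s$ for the distribution of runs from $s$.

A *BSCC* is a strongly connected set $D\subseteq S$ with $\sum_{s'\in D}\mathbf P(s,s')=1$ for all $s\in D$. Almost surely, a run either stops or enters a BSCC and visits all its states. Hitting probabilities are computable in polynomial time by solving linear equations.

**Unambiguous automaton.** A *UBA* $\mathcal A=(Q,S,\bar q,\delta,F)$ is a Büchi automaton over the alphabet $S$ with at most one accepting run on each word. Let $\mathcal L(\mathcal A,q)$ be the language accepted from $q$, and let $\mathcal L(\mathcal A)=\mathcal L(\mathcal A,\bar q)$. We assume that all states are reachable, so $\mathcal A$ is unambiguous from each of them. The *value vector* is given by $\mathbf v(s,q)=\Pr_s(\mathcal L(\mathcal A,q))$.

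**Lemma 1 ([3, Theorem 3 and Lemma 4]).** *The value vector is computable in polynomial time and satisfies*
$$\mathbf v(s,q)=\sum_{s'\in S}\ \sum_{q'\in\delta(q,s)}\mathbf P(s,s')\,\mathbf v(s',q').$$

As noted in [2], this covers sub-stochastic chains: one adds a trap state whose letter the automaton rejects.

**Query and witness.** For $X\subseteq S$ with $\bar s\in X$, the *subsystem* $\mathcal C_X$ is the restriction of $\mathcal C$ to $X$. A property $\varphi\subseteq S^\omega$ has probability $\Pr_{\mathcal C_X}(\varphi)=\Pr_{\bar s}(\varphi\cap X^\omega)$ in it. This value is monotone in $X$.

A *query* $\Psi$ over $\varphi_1,\dots,\varphi_t$ is built with $\wedge$ and $\vee$ from constraints $\mathbb P_{\ge\lambda}(\varphi_i)$ and $\mathbb P_{>\lambda}(\varphi_i)$ with rational $\lambda$. This includes the conjunctive and disjunctive queries of [2]. A *witness* is a subsystem satisfying $\Psi$. If $\mathcal C\models\Psi$, then $\mathrm{opt}$ denotes the least number of states of a witness.

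**Reachability instance.** A *reachability instance* $\mathcal R$ is a DTMC with states $V\uplus\{\sigma,\tau\}$, where the initial state $\sigma$ has no incoming transitions and $\tau$ has no outgoing ones. For $X\subseteq V$, let $p(X)$ be the probability of reaching $\tau$ from $\sigma$ with all intermediate states in $X$.

## 3 Overview

Our algorithm does not use the thresholds. It ranks the states so that every subsystem is dominated, in all objectives at once, by a prefix of the ranking that is only polynomially larger.

**Theorem 1.** *There is an integer constant $c$ with the following property. Given a DTMC $\mathcal C$ with $n$ states and UBAs $\mathcal A_1,\dots,\mathcal A_t$ with $m$ states in total, one can compute in polynomial time an ordering of $S$, beginning with $\bar s$, such that for every $X\subseteq S$ with $\bar s\in X$, the set $X'$ of the first $\min\{n,\ c\,m^6|X|^7\}$ states satisfies*
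$$\Pr\nolimits_{\mathcal C_{X'}}(\mathcal L(\mathcal A_i))\ \ge\ \Pr\nolimits_{\mathcal C_X}(\mathcal L(\mathcal A_i))\qquad\text{for all } i\le t.$$

**Corollary 1.** *In the setting of Theorem 1, let $\Psi$ be a query over the languages $\mathcal L(\mathcal A_i)$ with $\mathcal C\models\Psi$. A witness with $O(m^6\,\mathrm{opt}^7)$ states can be computed in polynomial time. Its size is within a factor $O((mn)^{6/7})$ of the minimum.*

LTL formulas of total length $\ell$ translate into UBAs with $2^{O(\ell)}$ states (see [3]). For LTL queries, the witness thus has $2^{O(\ell)}\mathrm{opt}^7$ states and is found in time $2^{O(\ell)}$ times a polynomial in the input size. For fixed formulas, the ratio is $O(n^{6/7})$.

*Example 1.* Let $\bar s$ enter a ladder with probability $1/3$. The ladder has $h\ge2$ layers of two states, a uniformly random state is chosen in each layer, and the last layer leads to an absorbing goal. With probability $2/3$, the state $\bar s$ instead moves uniformly to one of $2^h$ decoys, each leading directly to the goal.

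The ladder yields a witness for $\mathbb P_{\ge1/3}(\lozenge\,\mathit{goal})$ with $2h+2$ states. Each of its paths is longer and less probable than each path through a decoy. Collecting the best paths first therefore selects $2^{h-1}$ decoys.

The algorithm competes with an unknown set of $k$ states and has three steps.

**Step 1:** We first consider walks of a fixed length $r$. A dynamic program finds $O(r^2k^3)$ states that carry at least half the weight carried by the unknown set (Section 4).

**Step 2:** To handle cycles, we replace steps by jumps across neighbourhoods of size $O(k)$. Successful runs inside the unknown set then need only $O(k)$ jumps on average, so Step 1 applies with $r=O(k)$. This yields a quarter of the probability with $O(k^6)$ states (Section 5).

**Step 3:** We turn the product with a UBA into a reachability instance and repeat Step 2 on the probability not yet collected. Each round either adds a state of the unknown set or leaves its potential contribution intact. After $4(k+1)$ rounds, no loss remains (Section 6).

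## 4 Witnesses for Walks of Fixed Length

In this section we fix a finite set $Y$, a matrix $\mathbf W\in\mathbb Q_{\ge0}^{Y\times Y}$ and vertices $\sigma,\tau\in Y$. A *walk* of length $i\ge1$ is a sequence $y_0\dots y_i$ in $Y$. Its *weight* is $\prod_{j<i}\mathbf W(y_j,y_{j+1})$ and its *inner vertices* are $y_1,\dots,y_{i-1}$. It is a *$T$-walk* if all its inner vertices lie in $T$.

Let $w_i(a,T,b)$ be the total weight of the $T$-walks of length $i$ from $a$ to $b$. It can be computed by matrix multiplication.

**Proposition 1.** *Given $k,r\ge1$, one can compute, in time polynomial in $k$, $r$ and the size of $\mathbf W$, a set $Z\subseteq Y$ with $|Z|\le4r^2k^3$ such that*
$$w_r(\sigma,Z,\tau)\ \ge\ \tfrac12\,w_r(\sigma,X,\tau)\qquad\text{for all }X\subseteq Y\text{ with }|X|\le k.$$

**Lists and records.** Let $K=2rk^3$. For all $a,b\in Y$ and $i\le r$ we compute a *list* $L_i(a,b)$ and a *record* $U_i(a,b)$, both subsets of $Y$. For $i=1$ both are empty. For $i\ge2$ they are computed as follows.

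```
1  T ← ∅;  U ← ∅
2  for each y ∈ Y:
3      T ← T ∪ {y} ∪ L_{i-1}(a,y)
4      if w_i(a,T,b) > w_i(a,U,b) then U ← T
5      while |T| > (i-1)·K:
6          delete from T a vertex x minimising w_i(a,T,b) - w_i(a,T∖{x},b)
7  L_i(a,b) ← T;  U_i(a,b) ← U
```

The record is the heaviest set seen during this computation. We denote its weight by $u_i(a,b)=w_i(a,U_i(a,b),b)$.

A walk $y_0\dots y_i$ is *listed* if it is an $L_i(y_0,y_i)$-walk. For $i\ge2$, it is *newly lost* if it is not listed although $y_0\dots y_{i-1}$ is.

**Lemma 2 (Loss).** *Let $|X|\le k$ and $2\le i\le r$. The newly lost $X$-walks of length $i$ from $a$ to $b$ have total weight at most $k^2\,u_i(a,b)/K$.*

Intuitively, a list loses significant weight of $X$ only when it is crowded by vertices that are at least as useful. In that case the record is much heavier than the loss. This surplus compensates for keeping only walks that are in $b$ at position $i$.

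**Joining records.** Accordingly, we concatenate records at single vertices. For $1\le\ell\le r$ and $a\in Y$ let
$$d_\ell(a)=\max\Bigl(\{u_\ell(a,\tau)\}\cup\{u_i(a,b)\cdot d_{\ell-i}(b)\mid 1\le i<\ell,\ b\in Y\}\Bigr).\tag{1}$$
The set $Z$ consists of the records and the joining vertices of a concatenation attaining $d_r(\sigma)$. It competes with $X$ in weight and need not contain $X$.

## 5 Witnesses for Reachability

We now fix a reachability instance $\mathcal R$ and $k\ge1$. A run can stay in a set of $k$ states for exponentially many steps, so Proposition 1 does not apply directly. We therefore cut runs at the moments when they leave suitable neighbourhoods.

**Lemma 3 (Neighbourhoods).** *For each $v\in V\cup\{\sigma\}$ one can compute, in time polynomial in $k$ and the size of $\mathcal R$, a set $N(v)$ with $v\in N(v)\subseteq V\cup\{v\}$ and $|N(v)|\le4k+1$, such that for every $X\subseteq V$ with $|X|\le k$ the following event has probability at most $1/2$: the run from $v$ reaches a state outside $N(v)$, and all its states after the start, up to and including the first one outside $N(v)$, lie in $X$.*

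**Jumps.** The *jump sequence* of a run from $\sigma$ begins with $v_0=\sigma$. After recording $v_j$, we follow the run to its next state outside $N(v_j)$ and record that state as $v_{j+1}$. No neighbourhood contains $\tau$. Hence a run that reaches $\tau$ has a finite jump sequence ending in $\tau$.

Let $Y=V\cup\{\sigma,\tau\}$. For $v\ne\tau$, let $\mathbf W(v,u)$ be the probability that $u$ is the first state outside $N(v)$ on the run from $v$. We set $\mathbf W(\tau,\tau)=1$ and $\mathbf W(\tau,u)=0$ for $u\neq\tau$.

**Lemma 4.** *Let $r=4k$. Then:*

1. *For every $X\subseteq V$ with $|X|\le k$, we have $w_r(\sigma,X\cup\{\tau\},\tau)\ge p(X)/2$.*
2. *For every $Z\subseteq Y$, the set $B=V\cap\bigcup_{v\in(Z\cap V)\cup\{\sigma\}}N(v)$ satisfies $p(B)\ge w_r(\sigma,Z,\tau)$.*

Together with Proposition 1, this yields a quarter of the probability of the best $k$ states. We need a version in which some states have already been selected.

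**Proposition 2 (Augmentation).** *Given $A\subseteq V$, one can compute, in time polynomial in $k$ and the size of $\mathcal R$, a set $B\subseteq V\setminus A$ with $|B|=O(k^6)$ such that*
$$p(A\cup B)-p(A)\ \ge\ \tfrac14\bigl(p(A\cup X)-p(A)\bigr)\qquad\text{for all }X\subseteq V\text{ with }|X|\le k.$$

## 6 Witnesses for ω-regular Queries via UBAs

We fix a DTMC $\mathcal C$ and a UBA $\mathcal A$ with states $Q$. Let $\varphi=\mathcal L(\mathcal A)$, and write $f(X)=\Pr_{\mathcal C_X}(\varphi)$.

**From UBAs to reachability.** Two points need care. The product of $\mathcal C$ and $\mathcal A$ can have row sums above one, whereas Section 5 relies on probabilities. We rescale it by the value vector. Moreover, a BSCC contributes to $f(X)$ only if $X$ contains all of it. We represent it by a path through all its states.

**Lemma 5.** *If $f(S)>0$, one can compute in polynomial time a reachability instance and a map $\pi\colon V\to S$ such that $|\pi^{-1}(s)|\le|Q|$ for all $s\in S$ and*
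$$f(X)=f(S)\cdot p(\pi^{-1}(X))\qquad\text{for all }X\subseteq S\text{ with }\bar s\in X.$$

**Meeting the threshold.** Repeating Proposition 2 reduces the missing probability geometrically, but this alone does not eliminate it in a number of rounds bounded in terms of $k$. We use a second fact: adding states outside $X$ can only increase the probability that $X$ would add. Hence four consecutive rounds that add no state of $X$ gain at least as much as adding $X$ would. At most $k$ rounds can add a state of $X$.

**Proposition 3.** *Given $k\ge1$, one can compute, in time polynomial in $k$ and the sizes of $\mathcal C$ and $\mathcal A$, a set $S'\ni\bar s$ with $|S'|=O(|Q|^6k^7)$ such that $f(S')\ge f(X)$ for all $X\ni\bar s$ with $|X|\le k$.*

As in [2], the objectives can be treated separately, so no product of the automata is formed. Theorem 1 follows by applying Proposition 3 to each objective for $k=1,2,4,\dots$

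**Labelings.** In [2], minimality is defined relative to a labeling $\Lambda\colon S\to2^L$, and a subsystem on $X$ has cost $|\bigcup_{s\in X}\Lambda(s)|$. Let $\mathrm{opt}_\Lambda$ be the least cost of a witness.

**Corollary 2.** *In the setting of Corollary 1, suppose that every state has at least one label and every label occurs in at most $d$ states. A witness of cost $O(m^6d^7\,\mathrm{opt}_\Lambda^8)$ can be computed in polynomial time.*

## 7 Lower Bounds

We rely on two published results. The *Strongish Planted Clique Hypothesis* (SPCH) [14] states that, for some $\delta\in(0,1/2)$, no algorithm running in time $n^{o(\log n)}$ distinguishes, with error at most $1/3$, the random graph $G(n,1/2)$ from the same distribution with a planted clique of size $\lceil n^\delta\rceil$.

- Under SPCH, Smallest $\ell$-Edge Subgraph has no polynomial-time $o(\sqrt\ell)$-approximation [14, Corollary 11].
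- Unless $\mathsf{FPT}=\mathsf W[1]$, there is no computable $g$ for which a polynomial-time algorithm finds a dominating set of size at most $g(k)$ in every graph that has one of size $k$ [12].

**Proposition 4.** *Consider polynomial-time algorithms that return a witness whenever $\mathcal C\models\Psi$.*

1. *Under SPCH, none of them guarantees $O(\mathrm{opt}^{2-\varepsilon})$ states for a fixed $\varepsilon>0$. This holds for one reachability objective in chains that are acyclic apart from an absorbing goal.*
2. *Unless $\mathsf{FPT}=\mathsf W[1]$, none of them guarantees $g(\mathrm{opt})$ states for a computable function $g$. This holds for one constraint $\mathbb P_{>0}(\varphi)$, where $\varphi$ is given by a deterministic Büchi automaton that is part of the input.*

## 8 Conclusion

In finite Markov chains, a small witness for a lower-bounded query given by UBAs can be found in polynomial time, at the price of a polynomial blow-up in size. The thresholds are met in full, and one ranking of the states serves all of them.

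For fixed automata, and assuming SPCH, the best achievable exponent of $\mathrm{opt}$ lies between $2$ and $7$. We do not know its value. Our list capacities are too large for direct use. With smaller capacities the algorithm becomes a heuristic, which could be compared with existing ones or supply initial solutions for the MILP of [2].

## References

1. Asahiro, Y., Iwama, K., Tamaki, H., Tokuyama, T.: Greedily finding a dense subgraph. J. Algorithms 34(2) (2000)
2. Baier, C., Chau, C., Drobitko, V., Jantsch, S., Klüppelholz, S.: Certificates and witnesses for multi-objective ω-regular queries in Markov decision processes. arXiv:2508.17859 (2025)
3. Baier, C., Kiefer, S., Klein, J., Müller, D., Worrell, J.: Markov chains and unambiguous automata. J. Comput. Syst. Sci. 136 (2023). arXiv:1605.00950
4. Bar-Yehuda, R., Even, S.: A linear-time approximation algorithm for the weighted vertex cover problem. J. Algorithms 2(2) (1981)
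5. Chadha, R., Viswanathan, M.: A counterexample-guided abstraction-refinement framework for Markov decision processes. ACM Trans. Comput. Log. 12(1) (2010)
6. Chlamtáč, E., Dinitz, M., Krauthgamer, R.: Everywhere-sparse spanners via dense subgraphs. FOCS (2012)
7. Funke, F., Jantsch, S., Baier, C.: Farkas certificates and minimal witnesses for probabilistic reachability constraints. TACAS (2020). arXiv:1910.10636
8. Han, T., Katoen, J.-P., Damman, B.: Counterexample generation in probabilistic model checking. IEEE Trans. Softw. Eng. 35(2) (2009)
9. Jansen, N., Ábrahám, E., Katelaan, J., Wimmer, R., Katoen, J.-P., Becker, B.: Hierarchical counterexamples for discrete-time Markov chains. ATVA (2011)
10. Jantsch, S., Harder, H., Funke, F., Baier, C.: SWITSS: Computing small witnessing subsystems. FMCAD (2020). arXiv:2008.04049
11. Jantsch, S., Piribauer, J., Baier, C.: Witnessing subsystems for probabilistic systems with low tree width. GandALF (2021). arXiv:2109.08326
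12. Karthik C. S., Laekhanukit, B., Manurangsi, P.: On the parameterized complexity of approximating dominating set. J. ACM 66(5) (2019)
13. Levine, L., Peres, Y.: Strong spherical asymptotics for rotor-router aggregation and the divisible sandpile. Potential Anal. 30 (2009)
14. Manurangsi, P., Rubinstein, A., Schramm, T.: The strongish planted clique hypothesis and its consequences. ITCS (2021). arXiv:2011.05555
15. Misra, J., Gries, D.: Finding repeated elements. Sci. Comput. Program. 2(2) (1982)
16. Wimmer, R., Jansen, N., Ábrahám, E., Katoen, J.-P., Becker, B.: Minimal counterexamples for linear-time probabilistic verification. Theor. Comput. Sci. 549 (2014)

## A Supplementary Material for Section 4

**Proof of Lemma 2.** Consider the computation of $L_i(a,b)$. Every set $T$ occurring in it satisfies $w_i(a,T,b)\le u_i(a,b)$, because line 4 follows each insertion and deletions cannot increase the weight.

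We first bound the effect of one deletion. Deleting $x$ from $T$ *destroys* those $T$-walks of length $i$ from $a$ to $b$ that have $x$ as an inner vertex. Their total weight is $w_i(a,T,b)-w_i(a,T\setminus\{x\},b)$. A walk has at most $i-1$ distinct inner vertices, so
$$\sum_{x\in T}\bigl(w_i(a,T,b)-w_i(a,T\setminus\{x\},b)\bigr)\ \le\ (i-1)\,u_i(a,b).$$
In line 6 we have $|T|>(i-1)K$, and a smallest summand is chosen. Hence each deletion destroys weight at most $u_i(a,b)/K$.

Now let $y_0\dots y_i$ be a newly lost $X$-walk from $a$ to $b$, and put $y=y_{i-1}\in X$. Since $y_0\dots y_{i-1}$ is listed, all inner vertices of the walk belong to $T$ directly after line 3 has been executed for $y$. Since the walk is not listed, one of them is deleted later. Consider the first such deletion, and let $x\in X$ be the deleted vertex. This deletion destroys the walk.

It is also the first deletion of $x$ after line 3 has been executed for $y$, so it is determined by the pair $(y,x)\in X\times X$. Therefore at most $k^2$ deletions account for all newly lost $X$-walks. ∎

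**Proof of Proposition 1.**

*Size.* We have $|L_i(a,b)|\le(i-1)K$ for all $i$. For $i\ge2$ this gives
$$|U_i(a,b)|\le(i-1)K+1+(i-2)K\le2(i-1)K,$$
and the last bound also holds for $i=1$.

Unfolding (1) yields vertices $\sigma=a_0,a_1,\dots,a_h=\tau$ and positive lengths with $i_1+\dots+i_h=r$ such that $d_r(\sigma)=\prod_{j=1}^h u_{i_j}(a_{j-1},a_j)$. We return
$$Z=\{a_1,\dots,a_{h-1}\}\cup\bigcup_{j=1}^hU_{i_j}(a_{j-1},a_j).$$
Then $|Z|\le\sum_j\bigl(2(i_j-1)K+1\bigr)\le2rK=4r^2k^3$.

*Weight of $Z$.* For each $j$, choose a $U_{i_j}(a_{j-1},a_j)$-walk of length $i_j$ from $a_{j-1}$ to $a_j$. The concatenation is a $Z$-walk of length $r$, and its weight is the product of the weights. The lengths are fixed, so different choices give different walks. Hence $w_r(\sigma,Z,\tau)\ge d_r(\sigma)$.

*Comparison with $X$.* Let $|X|\le k$. It remains to show, by induction on $\ell\le r$, that
$$w_\ell(a,X,\tau)\le2\,d_\ell(a)\qquad\text{for all }a\in Y.$$
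For $\ell=1$, both $w_1(a,X,\tau)$ and $d_1(a)$ equal $\mathbf W(a,\tau)$.

Let $\ell\ge2$. Walks of length $1$ are listed. Thus every $X$-walk of length $\ell$ from $a$ to $\tau$ is listed or has a newly lost prefix, possibly the whole walk. The listed ones weigh at most
$$w_\ell(a,L_\ell(a,\tau),\tau)\le u_\ell(a,\tau)\le d_\ell(a).$$

We group the others by the length $i\ge2$ and the last vertex $b$ of their shortest newly lost prefix. Either $(i,b)=(\ell,\tau)$, or $i<\ell$ and $b\in X$. So there are at most $rk$ groups.

By Lemma 2, the group $(\ell,\tau)$ weighs at most $k^2d_\ell(a)/K$. By Lemma 2, the induction hypothesis and (1), a group with $i<\ell$ weighs at most
$$\frac{k^2}{K}\,u_i(a,b)\cdot w_{\ell-i}(b,X,\tau)\ \le\ \frac{2k^2}{K}\,u_i(a,b)\,d_{\ell-i}(b)\ \le\ \frac{2k^2}{K}\,d_\ell(a).$$
Altogether, $w_\ell(a,X,\tau)\le(1+2rk^3/K)\,d_\ell(a)=2\,d_\ell(a)$.

*Running time.* Line 3 is executed at most $r|Y|^3$ times in total. Each execution is followed by at most $|Y|$ deletions, and each deletion needs at most $|Y|+1$ evaluations of $w_i$. These values, and the values $d_\ell(a)$, are sums of at most $|Y|^r$ products of at most $r$ entries of $\mathbf W$. Writing the entries over a common denominator shows that all these numbers have polynomial bit size. ∎

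## B Supplementary Material for Section 5

**Proof of Lemma 3.** Start with $N_0=\{v\}$ and give every state the credit $0$. In round $j=1,\dots,4k$, each $u\in V\setminus N_{j-1}$ receives additional credit equal to the probability that $u$ is the first state outside $N_{j-1}$ on the run from $v$. We obtain $N_j$ from $N_{j-1}$ by adding all states whose credit has reached at least $1$. Let $N(v)=N_{4k}$. Each credit is a sum of at most $4k$ hitting probabilities, so this takes polynomial time.

Each round distributes total credit at most $1$. Hence at most $4k$ states are added. A state receives no further credit once it has been added, so every final credit is below $2$.

Let $E$ be the event in the statement. On $E$, the first state outside $N_{j-1}$ exists for every $j$. It occurs after the start and no later than the first state outside $N(v)$, so it lies in $X$. The states of $X$ therefore receive total credit at least $\Pr_v(E)$ in each round. It follows that $4k\Pr_v(E)\le2|X|\le2k$. ∎

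**Proof of Lemma 4.** A walk of length $r$ and positive weight from $\sigma$ to $\tau$ has the form $\sigma v_1\dots v_j\tau\dots\tau$, with $0\le j<r$ and $v_1,\dots,v_j\in V$. By the strong Markov property, its weight is the probability that the jump sequence is $\sigma v_1\dots v_j\tau$. Different walks correspond to disjoint events.

For the second statement, suppose that $v_1,\dots,v_j\in Z$. A run with this jump sequence stays in $N(\sigma)\cup N(v_1)\cup\dots\cup N(v_j)$ until it reaches $\tau$, and it never returns to $\sigma$. It is therefore counted in $p(B)$. Summing over all $Z$-walks proves the statement.

For the first statement, let $G$ be the event that the run reaches $\tau$ with all intermediate states in $X$, so that $\Pr_\sigma(G)=p(X)$. For $v\in X\cup\{\sigma\}$ and $u\in X\cup\{\tau\}$, let $\mathbf W_X(v,u)$ be the probability that the run from $v$ first leaves $N(v)$ at $u$, with all states after the start and up to that moment in $X\cup\{\tau\}$.

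The matrix $\mathbf W_X$ is sub-stochastic, and Lemma 3 gives $\sum_{u\in X}\mathbf W_X(v,u)\le1/2$. The probability that $G$ holds with a given jump sequence equals the $\mathbf W_X$-weight of that sequence.

Fix $v\in X$, and let $J_v$ count the occurrences of $v$ in the jump sequence. Let $\alpha$, $\rho$ and $\beta$ be the total $\mathbf W_X$-weights of the $(X\setminus\{v\})$-walks of any positive length from $\sigma$ to $v$, from $v$ to $v$, and from $v$ to $\tau$, respectively.

A walk counted in $\rho$ starts with a step into $X$, and these steps have total weight at most $1/2$. From each vertex of $X\setminus\{v\}$, the continuations up to the first visit to $v$ have total weight at most $1$, by sub-stochasticity. Hence $\rho\le1/2$.

Cutting a jump sequence at the occurrences of $v$ gives $\Pr_\sigma(G\wedge J_v=j)=\alpha\rho^{j-1}\beta$ for $j\ge1$. Consequently,
$$\mathbb E[J_v\mathbf 1_G]=\frac{\alpha\beta}{(1-\rho)^2}=\frac{\Pr_\sigma(G\wedge J_v\ge1)}{1-\rho}\le2\,p(X).$$

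Let $J=\sum_{v\in X}J_v$. Then $\mathbb E[J\mathbf 1_G]\le2k\,p(X)$, and Markov's inequality yields $\Pr_\sigma(G\wedge J\ge4k)\le p(X)/2$. On the event $G\wedge J<4k$, the jump sequence is an $X$-walk of length $J+1\le r$. Padding it with $\tau$ gives an $(X\cup\{\tau\})$-walk of length $r$. By the first paragraph,
$$w_r(\sigma,X\cup\{\tau\},\tau)\ \ge\ \Pr\nolimits_\sigma(G\wedge J<4k)\ \ge\ p(X)/2.$$
∎

**Proof of Proposition 2.** First let $A=\emptyset$ and suppose that there is no transition from $\sigma$ to $\tau$, so that $p(\emptyset)=0$. Apply Proposition 1 to the jump matrix $\mathbf W$, with length $r=4k$ and budget $k+1$. We obtain $Z$ with $|Z|\le64k^2(k+1)^3$.

The corresponding set $B$ from Lemma 4 has at most $(|Z|+1)(4k+1)=O(k^6)$ states. For all $X\subseteq V$ with $|X|\le k$ it satisfies
$$p(B)\ \ge\ w_r(\sigma,Z,\tau)\ \ge\ \tfrac12\,w_r(\sigma,X\cup\{\tau\},\tau)\ \ge\ \tfrac14\,p(X).$$

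In the general case, define a reachability instance $\mathcal R'$ on $(V\setminus A)\cup\{\sigma,\tau\}$. Its transition probability from $u$ to $u'$ is the probability that $u'$ is the first state outside $A$ that $\mathcal R$ visits at a positive time when started in $u$. The only exception is the transition from $\sigma$ to $\tau$, which is deleted. This instance is computable in polynomial time.

Let $p'$ be the function $p$ of $\mathcal R'$, and let $B\subseteq V\setminus A$. By the strong Markov property, $p'(B)$ is the probability that $\mathcal R$ reaches $\tau$ with all intermediate states in $A\cup B$ and at least one of them in $B$. That is,
$$p'(B)=p(A\cup B)-p(A).$$
The claim follows by applying the first case to $\mathcal R'$ and comparing with $X\setminus A$. ∎

## C Supplementary Material for Sections 3 and 6

**Proof of Lemma 5.** Let $S_{\mathrm b}$ be the union of the BSCCs of $\mathcal C$. We define
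$$V=S_{\mathrm b}\ \uplus\ \{(s,q)\mid s\in S\setminus S_{\mathrm b},\ \mathbf v(s,q)>0\},\qquad \pi(s)=s,\quad\pi(s,q)=s.$$
Clearly $|\pi^{-1}(s)|\le|Q|$.

The states of each BSCC $D$ are arranged on a path, in arbitrary order. This path starts in a state $e_D$ and leads to $\tau$, and all its transitions have probability $1$. A state $(s,q)\in V$ moves

- to $(s',q')\in V$ with probability $\mathbf P(s,s')\,\mathbf v(s',q')/\mathbf v(s,q)$, if $q'\in\delta(q,s)$, and
- to $e_D$ with probability $\sum_{s'\in D}\sum_{q'\in\delta(q,s)}\mathbf P(s,s')\,\mathbf v(s',q')/\mathbf v(s,q)$.

By Lemma 1, these probabilities sum to $1$ and are computable in polynomial time.

If $\bar s$ lies in a BSCC $D$, then $\sigma$ moves to $e_D$ with probability $1$. In this case both sides of the claimed identity equal $f(S)$ if $D\subseteq X$, and $0$ otherwise.

If $\bar s\notin S_{\mathrm b}$, then $\sigma$ moves to $(\bar s,\bar q)$ with probability $1$. This state exists because $\mathbf v(\bar s,\bar q)=f(S)>0$. Almost every infinite run enters a BSCC and visits all its states. Up to a null set, a run thus belongs to $X^\omega$ if and only if it has a prefix $s_0\dots s_j$ with $s_0=\bar s$, with $s_0,\dots,s_{j-1}\in X\setminus S_{\mathrm b}$, and with $s_j$ in a BSCC contained in $X$. Such a prefix is unique.

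Given this prefix, a word $s_0\dots s_{j-1}w$ is accepted if and only if $w\in\mathcal L(\mathcal A,q_j)$ for some run $\bar q=q_0,\dots,q_j$ of $\mathcal A$ on $s_0\dots s_{j-1}$. By unambiguity, at most one such run works for any $w$. Summing over the prefixes and the runs gives
$$f(X)=\sum_{s_0\dots s_j}\ \sum_{q_0\dots q_j}\ \Bigl(\prod_{i<j}\mathbf P(s_i,s_{i+1})\Bigr)\,\mathbf v(s_j,q_j).\tag{2}$$

By Lemma 1, in a nonzero summand all $\mathbf v(s_i,q_i)$ are positive. Group the nonzero summands by the sequence $(s_0,q_0),\dots,(s_{j-1},q_{j-1})$ and the BSCC $D$ containing $s_j$. Each group corresponds to the path from $\sigma$ to $\tau$ that follows this sequence and then traverses the path of $D$. The quotients along it telescope, so its probability is the sum of the group divided by $\mathbf v(\bar s,\bar q)=f(S)$.

These are exactly the paths of positive probability from $\sigma$ to $\tau$ with all intermediate states in $\pi^{-1}(X)$. Hence (2) equals $f(S)\cdot p(\pi^{-1}(X))$. ∎

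**Proof of Proposition 3.** If $f(S)=0$, we return $\{\bar s\}$. Otherwise we construct the instance of Lemma 5 and set $S_0=\{\bar s\}$.

In round $j=0,\dots,4(k+1)-1$, we apply Proposition 2 with $A=\pi^{-1}(S_j)$ and budget $k|Q|$. This gives a set $B_j$, and we put $S_{j+1}=S_j\cup\pi(B_j)$. We return $S'=S_{4(k+1)}$, which has $O(k\cdot(k|Q|)^6)$ states. All rounds start from the same instance, so the total time is polynomial.

Fix $X\ni\bar s$ with $|X|\le k$, and let
$$\Delta_j=f(S_j\cup X)-f(S_j).$$
We have $|\pi^{-1}(X)|\le k|Q|$ and $\pi^{-1}(S_{j+1})\supseteq\pi^{-1}(S_j)\cup B_j$. Lemma 5 and Proposition 2 therefore give
$$f(S_{j+1})-f(S_j)\ \ge\ \Delta_j/4.\tag{3}$$

The value $\Delta_j$ is the probability that the run satisfies $\varphi$, stays in $S_j\cup X$ and visits $X\setminus S_j$. If round $j$ adds no new state of $X$, then $X\setminus S_{j+1}=X\setminus S_j$. The event for $j$ is then contained in the event for $j+1$, so $\Delta_{j+1}\ge\Delta_j$.

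Split the rounds into $k+1$ groups of four consecutive rounds. Since $|X|\le k$, some group $j,\dots,j+3$ adds no new state of $X$. Within it we have $\Delta_j\le\Delta_{j+1}\le\Delta_{j+2}\le\Delta_{j+3}$. By (3),
$$f(S')\ \ge\ f(S_{j+4})\ \ge\ f(S_j)+\Delta_j\ =\ f(S_j\cup X)\ \ge\ f(X).$$
∎

**Proof of Theorem 1.** Let $k$ range over the powers of two with $1\le k<2n$. For each such $k$, let $X_k$ be the union of the sets that Proposition 3 returns for $\mathcal A_1,\dots,\mathcal A_t$. Since $\sum_i|Q_i|^6\le m^6$, we have $|X_k|\le c_0m^6k^7$ for an integer constant $c_0$.

We list $\bar s$ first, then the states of $X_1,X_2,X_4,\dots$ without repetitions, and finally all remaining states.

Given $X\ni\bar s$, choose a power of two $k$ with $|X|\le k<2|X|$. Every objective has at least the same probability in $\mathcal C_{X_k}$ as in $\mathcal C_X$. By a geometric sum, the states of $X_k$ occupy positions at most $2c_0m^6k^7\le2^8c_0m^6|X|^7$. The theorem follows by monotonicity, with $c=2^8c_0$. ∎

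**Proof of Corollary 1.** Using Lemma 1, we evaluate $\Psi$ on every nonempty prefix of the ordering and return the shortest prefix that satisfies it. One exists because $\mathcal C\models\Psi$.

Queries are monotone in the probabilities of their objectives. Applying Theorem 1 to a minimal witness therefore bounds the output size by
$$\min\{n,\ c\,m^6\mathrm{opt}^7\}\ \le\ n^{6/7}\,(c\,m^6\mathrm{opt}^7)^{1/7}\ =\ c^{1/7}(mn)^{6/7}\,\mathrm{opt}.$$
∎

**Proof of Corollary 2.** For each $k$ with $|\Lambda(\bar s)|\le k\le|L|$, restrict $\mathcal C$ to the states with at most $k$ labels. Whenever the restriction satisfies $\Psi$, apply Corollary 1 to it. We return the cheapest witness obtained.

For $k=\mathrm{opt}_\Lambda$, the restriction contains a witness of minimal cost. This witness has at most $dk$ states, since each of its states carries one of its $k$ labels. The computed witness thus has $O(m^6(dk)^7)$ states, each with at most $k$ labels. ∎

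## D Supplementary Material for Section 7

**Proof of Proposition 4.** For the first statement, we may assume $\varepsilon<1$. Let $H$ be a graph with $n$ vertices and at least $\ell\ge1$ edges, and let $h$ be the least number of vertices inducing at least $\ell$ edges.

The chain has the states $\bar s$, an absorbing goal, and two copies $u,u'$ of each vertex. It has the transitions

- from $\bar s$ to each $u$, with probability $1/n$,
- from $u$ to $v'$ for each neighbour $v$ of $u$, with probability $1/n$, and
- from each $v'$ to the goal, with probability $1$.

The query is $\mathbb P_{\ge2\ell/n^2}(\lozenge\,\mathit{goal})$. Taking both copies of an optimal vertex set shows $\mathrm{opt}\le2h+2$. Conversely, a witness contains at least $2\ell$ transitions of the form $u\to v'$, so its underlying vertices induce at least $\ell$ edges.

The assumed algorithm therefore yields a solution with $O(h^{2-\varepsilon})$ vertices. The endpoints of $\ell$ arbitrary edges form a solution with at most $2\ell$ vertices. By a weighted geometric mean, the smaller of the two has size
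$$O\Bigl((h^{2-\varepsilon})^{\frac1{2-\varepsilon}}\cdot\ell^{\frac{1-\varepsilon}{2-\varepsilon}}\Bigr)=h\cdot O\Bigl(\ell^{\frac{1-\varepsilon}{2-\varepsilon}}\Bigr).$$
Since $\frac{1-\varepsilon}{2-\varepsilon}<\frac12$, this is an $o(\sqrt\ell)$-approximation, which contradicts SPCH by [14].

For the second statement, let $H$ be a graph on the vertices $1,\dots,n$. The chain consists of $\bar s$, these vertices and an absorbing goal. From every state other than the goal, it moves to a uniformly random element of $\{1,\dots,n,\mathit{goal}\}$.

The automaton has the states $0,\dots,n$ and starts in $0$. In state $j-1$ it moves to $j$ upon reading the vertex $j$ or one of its neighbours, and it stays in $j-1$ otherwise. The state $n$ is a sink and the only accepting state.

The goal is reached almost surely, so every witness for $\mathbb P_{>0}(\varphi)$ contains it. Every accepted run visits a dominating set of $H$. Conversely, given a dominating set, the chain can visit a dominator of each of $1,\dots,n$ in turn and then move to the goal. This run is accepted and has positive probability.

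The witnesses are thus exactly the sets $\{\bar s,\mathit{goal}\}\cup D$, where $D$ dominates $H$. We may assume that $g$ is nondecreasing. The assumed algorithm then finds a dominating set of size at most $g(k+2)$ whenever one of size $k$ exists. By [12], this implies $\mathsf{FPT}=\mathsf W[1]$. ∎
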